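\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\proj}{Pr}
\newcommand{\D}{\mathrm{d}}
\newcommand{\demo}{\hfill$\triangle$}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Stability Proof for Multiple Model Reference Adaptive Control with Blending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability and tracking theorem of Lovi, Fidan, and Nielsen for multiple model reference adaptive control (MMRAC) with blending. The plant is linear, time-invariant, and possibly non-square, and its state is measured. It lies in a known polytope of models with full-column-rank input matrices, and both the plant and the corner models satisfy exact matching conditions. The theorem states that if the regressor is persistently exciting, then the closed-loop signals are bounded and the tracking error tends to zero. The original proof passes through convergence of the weights, the parameters, and the gains. We replace this chain by one identity: the blended state estimate obeys the reference model, up to an input bounded by a multiple of the prediction error. When the input matrices of the plant and the reference model have the same image, as the original paper assumes, the proof needs only the upper bound in the excitation condition. With the lower bound as well, a brief corollary removes the assumption on the images and recovers parameter convergence.
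\end{abstract}

\section{Introduction}

Adaptive controllers based on multiple models can switch among the models or blend them. Blending has been studied through the mixing of candidate controllers~\cite{kuipers} and through convex combinations of identification models~\cite{han}. Lovi, Fidan, and Nielsen~\cite{lfn} proposed a multiple model reference adaptive control (MMRAC) scheme that blends the fixed corner models of an uncertainty polytope and applies to non-square plants; see also the thesis~\cite{thesis}. Their main result~\cite[Theorem~3]{lfn} gives closed-loop boundedness and asymptotic state tracking, under matching and rank assumptions, whenever the regressor is persistently exciting (PE).

The proof in~\cite{lfn} first identifies the plant. It argues in turn that the weights converge, that the limit represents the plant, and that the gains converge to their ideal values. A second Lyapunov analysis then treats the tracking error as the state of a perturbed time-varying system.

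Classical adaptive control suggests another route. A certainty equivalence controller makes the closed loop detectable through the identification error, whether or not the parameter estimate is correct~\cite{morse,hespanha}. The closest precedent for our argument is the single model indirect design reviewed in~\cite[Section~2.2.2]{tao}, where the control law turns the state estimator into a copy of the reference model.

In this paper we apply that idea to the scheme of~\cite{lfn}, without changing the scheme. Two observations make the proof short. First, the plant state is a linear function of the regressor plus a decaying exponential, so the upper PE bound gives boundedness of all signals before any convergence is known. Second, when the plant and reference input matrices have the same image, the pseudo-inverse gains match the blended model to the reference model exactly at every instant. Tracking then follows from one linear time-invariant error equation. The convergence of the weights, parameters, and gains is not needed, nor is the second Lyapunov function or the lower PE bound. The remaining tools are the standard gradient, projection, and swapping calculations~\cite{ioannoufidan,ioannousun}, which we carry out in full.

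Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:id} recalls the identifier and bounds its prediction error. Section~\ref{sec:control} recalls the controller and proves the main theorem. Section~\ref{sec:examples} examines the two PE bounds through examples, and Section~\ref{sec:conclusions} concludes.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\co$ for the convex hull, and $\image$ for the column space. For $B$ of full column rank, $B^\dagger=(B^\top B)^{-1}B^\top$. The letter $c$ denotes a positive constant that is independent of time and may change between occurrences. As in~\cite{lfn}, a signal $\Phi$ is PE if there are $\alpha_1,\alpha_2,T>0$ with
\begin{equation}
\alpha_1 I\preceq\int_t^{t+T}\Phi(\tau)\Phi^\top(\tau)\,\D\tau\preceq\alpha_2 I,\qquad t\ge0.
\label{eq:PE}
\end{equation}
Taking traces shows that the upper bound alone implies
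\begin{equation}
M\coloneqq\sup_{t\ge0}\int_t^{t+T}\|\Phi(\tau)\|^2\,\D\tau<\infty.
\label{eq:upper}
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

The plant and the reference model are
\begin{align}
\dot x_p&=A_px_p+B_pu,\label{eq:plant}\\
\dot x_r&=A_rx_r+B_rr,\label{eq:ref}
\end{align}
with $x_p(t),x_r(t)\in\mathbb R^n$ and $u(t),r(t)\in\mathbb R^m$. The state $x_p$ is measured and the constant matrix $\Theta_p\coloneqq[A_p\;\;B_p]$ is unknown. The matrix $A_r$ is Hurwitz and $r$ is bounded and piecewise continuous, so $x_r$ is bounded.

\begin{assumption}
\label{as:match}
For some matrices $K^*$ and $L^*$, we have $A_p+B_pK^*=A_r$ and $B_pL^*=B_r$. \demo
\end{assumption}

\begin{assumption}
\label{as:hull}
The known set $\mathcal S$ of corner models $\Theta_i=[A_i\;\;B_i]$, $i=1,\dots,N$, satisfies $\Theta_p\in\co(\mathcal S)$, and each matrix in $\co\{B_1,\dots,B_N\}$ has rank $m$. \demo
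\end{assumption}

These are the two assumptions of~\cite{lfn}, except that $\Theta_p$ need not be an interior point. The controller of~\cite{lfn} is built from corner gains $K_i,L_i$ satisfying
\begin{equation}
A_i+B_iK_i=A_r,\qquad B_iL_i=B_r,\qquad i=1,\dots,N,
\label{eq:corner}
\end{equation}
so these gains are part of the data of the scheme. In addition, \cite[Section~II]{lfn} adopts the convention
\begin{equation}
\image B_r=\image B_p.
\label{eq:image}
\end{equation}
We state \eqref{eq:image} explicitly wherever we use it.

\begin{remark}
Under \eqref{eq:image}, corners admitting \eqref{eq:corner} can always be chosen, as in~\cite[Section~III]{lfn}. Intersect $\co(\mathcal S)$ with the affine space $\{[A\;\;B]:\image[A-A_r\;\;B]\subseteq\image B_r\}$. The result is a polytope containing $\Theta_p$. Each vertex has $\image B=\image B_r$ by the rank assumption, and so admits matching gains. \demo
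\end{remark}

\section{Online Parameter Identification}
\label{sec:id}

In this section we recall the identifier of~\cite{lfn} and prove the two estimates that we need from it.

\subsection{The Multiple-Model Identifier}

Fix $\lambda,\alpha>0$ and a symmetric positive definite matrix $\Gamma\in\mathbb R^{(N-1)\times(N-1)}$. With $\xi\coloneqq[x_p^\top\;\;u^\top]^\top$, the regressor $\Phi=[\phi_1^\top\;\;\phi_2^\top]^\top$ and the signal $z$ are given by
\begin{equation}
\dot\Phi=-\lambda\Phi+\xi,\quad\Phi(0)=0,\quad z=\dot\phi_1=x_p-\lambda\phi_1.
\label{eq:filter}
\end{equation}
Put $m_s\coloneqq(1+\alpha\|\Phi\|^2)^{1/2}$ and
\[
\varepsilon_i\coloneqq\frac{z-\Theta_i\Phi}{m_s^2},\qquad
E\coloneqq[\varepsilon_1-\varepsilon_N\;\;\cdots\;\;\varepsilon_{N-1}-\varepsilon_N].
\]
The first $N-1$ weights form a vector $\hat{\bar w}$ in the simplex $\Pi\coloneqq\{y\in[0,1]^{N-1}:\sum_i y_i\le1\}$, and the adaptive law is
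\begin{equation}
\begin{split}
\dot{\hat{\bar w}}&=\proj_{\Pi,\hat{\bar w}}\big(-\Gamma E^\top(E\hat{\bar w}+\varepsilon_N)\big),\\
\hat w_N&=1-\textstyle\sum_{i=1}^{N-1}\hat w_i .
\end{split}
\label{eq:law}
\end{equation}

Here $\proj$ is the usual gradient projection~\cite{ioannoufidan}, which keeps $\hat{\bar w}$ in $\Pi$. Explicitly, $p=\proj_{\Pi,w}(v)$ is the point of the cone generated by $\Pi-w$ that is nearest to $v$ in the norm $\|v\|_\Gamma\coloneqq(v^\top\Gamma^{-1}v)^{1/2}$. Thus $(q-p)^\top\Gamma^{-1}(v-p)\le0$ for every $q$ in this closed convex cone. The choices $q=0$ and $q=p+y-w$, with $y\in\Pi$, give
\begin{equation}
\|p\|_\Gamma\le\|v\|_\Gamma,\qquad (w-y)^\top\Gamma^{-1}(p-v)\le0.
\label{eq:proj}
\end{equation}
The stability proof uses only \eqref{eq:proj} and $\hat{\bar w}(t)\in\Pi$.

\subsection{Bounds on the Prediction Error}

Let $\hat\Theta=[\hat A\;\;\hat B]\coloneqq\sum_i\hat w_i\Theta_i$ and $\tilde\Theta\coloneqq\hat\Theta-\Theta_p$. For the analysis, define the blended state estimate and its prediction error by
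\begin{equation}
\hat x\coloneqq\lambda\phi_1+\hat\Theta\Phi,\qquad d\coloneqq x_p-\hat x=z-\hat\Theta\Phi.
\label{eq:xhat}
\end{equation}
The corresponding error of the true model, $e_z\coloneqq z-\Theta_p\Phi$, satisfies
$\dot e_z=(\Theta_p\xi-\lambda z)-\Theta_p(\xi-\lambda\Phi)=-\lambda e_z$.
Hence $e_z(t)=e^{-\lambda t}x_p(0)$, and
\begin{equation}
x_p=\lambda\phi_1+\Theta_p\Phi+e_z,\qquad d=e_z-\tilde\Theta\Phi.
\label{eq:static}
\end{equation}

\begin{lemma}
\label{lem:id}
Under Assumption~\ref{as:hull}, the law \eqref{eq:law} gives $\|\dot{\hat\Theta}\|\le c\|d\|$ and $d/m_s^2\in\mathcal L_2$.
\end{lemma}

\begin{proof}
The columns $(\Theta_N-\Theta_i)\Phi/m_s^2$ of $E$ are bounded, and $E\hat{\bar w}+\varepsilon_N=\sum_i\hat w_i\varepsilon_i=d/m_s^2$. So \eqref{eq:proj} gives $\|\dot{\hat{\bar w}}\|\le c\|d\|$, and the first claim follows.

Choose convex weights $w^*$ with $\sum_iw_i^*\Theta_i=\Theta_p$, and let $\bar w^*\in\Pi$ consist of the first $N-1$ of them. Then $E\bar w^*+\varepsilon_N=e_z/m_s^2$, so $\tilde w\coloneqq\hat{\bar w}-\bar w^*$ satisfies $E\tilde w=(d-e_z)/m_s^2$. By \eqref{eq:proj},
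\[
\frac{\D}{\D t}\|\tilde w\|_\Gamma^2
\le-\frac{2(d-e_z)^\top d}{m_s^4}
\le\|e_z\|^2-\frac{\|d\|^2}{m_s^4}.
\]
Since $e_z\in\mathcal L_2$, integration proves the second claim.
\end{proof}

\section{Multiple Model Reference Adaptive Control}
\label{sec:control}

We now close the loop and compare $\hat x$ with $x_r$.

\subsection{The Control Law}

The controller of~\cite{lfn} is
\begin{equation}
\begin{gathered}
u=\hat Kx_p+\hat Lr,\\
\hat K=\hat B^\dagger\sum_{i=1}^N\hat w_iB_iK_i,\qquad
\hat L=\hat B^\dagger\sum_{i=1}^N\hat w_iB_iL_i.
\end{gathered}
\label{eq:control}
\end{equation}
Substituting \eqref{eq:corner}, we obtain
\begin{equation}
\hat K=\hat B^\dagger(A_r-\hat A),\qquad\hat L=\hat B^\dagger B_r.
\label{eq:gains}
\end{equation}
By Assumption~\ref{as:hull}, these gains are continuous functions of $\hat\Theta$ on the compact set $\co(\mathcal S)$, so they are bounded.

\begin{lemma}
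\label{lem:match}
Under Assumption~\ref{as:hull}, \eqref{eq:corner}, and \eqref{eq:image}, the control \eqref{eq:control} satisfies $\hat\Theta\xi=A_rx_p+B_rr$.
\end{lemma}

\begin{proof}
Since $B_r=B_iL_i$ has rank $m$, every $B_i$ has image $\image B_r$. The same holds for their rank $m$ combination $\hat B$. Thus $\hat B\hat B^\dagger$ is the projector onto $\image B_r$, and it fixes both $B_r$ and $A_r-\hat A=\sum_i\hat w_iB_iK_i$. By \eqref{eq:gains}, $\hat Bu=(A_r-\hat A)x_p+B_rr$.
\end{proof}

\subsection{Stability Analysis of the Closed Loop}

Like the PE hypothesis of~\cite{lfn}, our hypothesis concerns a closed-loop solution on $[0,\infty)$. Solutions are locally absolutely continuous, with $\hat{\bar w}(t)\in\Pi$, and relations involving derivatives hold almost everywhere.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:match} and~\ref{as:hull} hold. Consider a solution of \eqref{eq:plant}, \eqref{eq:ref} under the MMRAC scheme \eqref{eq:corner}, \eqref{eq:filter}, \eqref{eq:law}, \eqref{eq:control}, with any $x_p(0)$, any $x_r(0)$, any $\hat{\bar w}(0)\in\Pi$, and any bounded, piecewise continuous $r$. Suppose that \eqref{eq:upper} holds for some $T>0$, as it does when $\Phi$ is PE. Then
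\begin{enumerate}
\item[(i)] all closed-loop signals are bounded, and $d(t)\to0$;
\item[(ii)] under the convention \eqref{eq:image}, $x_p(t)-x_r(t)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:static}, $\|x_p\|\le cm_s$. The gains and $r$ are bounded, so $\|\xi\|\le cm_s$ and $\|\dot\Phi\|\le cm_s$. Hence $|\frac{\D}{\D t}m_s^2|\le cm_s^2$, which gives $m_s^2(t)\le e^{cT}m_s^2(\tau)$ for $\tau\in[t,t+T]$. Averaging over $\tau$ yields
\[
m_s^2(t)\le e^{cT}(1+\alpha M/T).
\]
Thus $\Phi$, $\dot\Phi$, $x_p$, and $u$ are bounded, and with them $z$, $\varepsilon_i$, $E$, $d$, and $\dot{\hat{\bar w}}$.

Lemma~\ref{lem:id} now shows that $d\in\mathcal L_2$ and that $\dot d=-\lambda e_z-\dot{\hat\Theta}\Phi-\tilde\Theta\dot\Phi$ is bounded. As in~\cite{taobarbalat}, the derivative of $\|d\|^3$ is then integrable, being at most $c\|d\|^2$ in absolute value. So $\|d\|$ has a limit, which is zero because $d\in\mathcal L_2$.

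(ii) Differentiating $\hat x$ in \eqref{eq:xhat} gives
\[
\dot{\hat x}=\lambda z+\hat\Theta(\xi-\lambda\Phi)+\dot{\hat\Theta}\Phi
=\hat\Theta\xi+\lambda d+\dot{\hat\Theta}\Phi.
\]
Apply Lemma~\ref{lem:match}, write $x_p=\hat x+d$, and subtract \eqref{eq:ref}:
\begin{equation}
\frac{\D}{\D t}(\hat x-x_r)=A_r(\hat x-x_r)+(A_r+\lambda I)d+\dot{\hat\Theta}\Phi.
\label{eq:key}
\end{equation}
By Lemma~\ref{lem:id} and (i), the last two terms have norm at most $c\|d\|$, which tends to zero. Since $A_r$ is Hurwitz, variation of constants gives $\hat x-x_r\to0$. Therefore $x_p-x_r=d+(\hat x-x_r)\to0$.
\end{proof}

This completes the proof of~\cite[Theorem~3]{lfn} in the setting of that paper.

\begin{remark}
The argument also avoids two steps of~\cite{lfn} that need further justification. The proof of Theorem~1(iv) there infers convergence of the weights from boundedness and a square integrable derivative. These properties do not suffice in general, as $\sin\ln(1+t)$ shows. Also, Theorem~2 there assumes that $\Phi$ is bounded, while closed-loop boundedness is later deduced from its conclusion. \demo
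\end{remark}

\subsection{Parameter Convergence and Arbitrary \texorpdfstring{$B_r$}{Br}}

The lower bound in \eqref{eq:PE} has not been used so far. With it, a standard excitation argument identifies the plant and makes the convention \eqref{eq:image} unnecessary.

\begin{corollary}
\label{cor:PE}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ be PE. Then $\hat\Theta\to\Theta_p$, $\hat K\to K^*$, $\hat L\to L^*$, and $x_p-x_r\to0$, whether or not \eqref{eq:image} holds.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:id}, $\Phi$ is bounded, $\tilde\Theta\Phi=e_z-d\to0$, and $\|\dot{\hat\Theta}\|\le c\|d\|\to0$. Hence
\[
\tilde\Theta(t)\Phi(\tau)=\tilde\Theta(\tau)\Phi(\tau)+\big(\hat\Theta(t)-\hat\Theta(\tau)\big)\Phi(\tau)
\]
tends to zero as $t\to\infty$, uniformly in $\tau\in[t,t+T]$. By \eqref{eq:PE},
\[
\alpha_1\|\tilde\Theta(t)\|^2\le\int_t^{t+T}\|\tilde\Theta(t)\Phi(\tau)\|^2\,\D\tau\to0.
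\]
Now \eqref{eq:gains} gives $\hat K\to B_p^\dagger(A_r-A_p)=K^*$ and $\hat L\to B_p^\dagger B_r=L^*$. The error $e\coloneqq x_p-x_r$ satisfies
\[
\dot e=A_re+B_p(\hat K-K^*)x_p+B_p(\hat L-L^*)r.
\]
The last two terms tend to zero because $x_p$ and $r$ are bounded, so $e\to0$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section we show that Theorem~\ref{thm:main} covers solutions that are not PE, and that \eqref{eq:upper} cannot be omitted. Both examples have $n=m=1$, $A_r=-1$, $B_r=B_p=1$, and four corners $[a\;\;b]$ with $b\in\{1/2,3/2\}$. Assumptions~\ref{as:match} and~\ref{as:hull} and condition \eqref{eq:image} hold in both, and \eqref{eq:corner} determines the corner gains.

\subsection{Tracking Without the Lower Bound}

Let $A_p=-1$ and $a\in\{-5/4,-3/4\}$. Then $|\hat K|\le1/2$, so every solution of $\dot x_p=(-1+\hat K)x_p+\hat Lr$ is bounded. Hence \eqref{eq:upper} holds, and Theorem~\ref{thm:main} gives tracking for every bounded, piecewise continuous $r$. For constant $r$, however, $\Phi$ is never PE. If it were, Corollary~\ref{cor:PE} would make $x_p$ and $u$ converge. Then $\Phi$ would converge to a constant vector in $\mathbb R^2$, contradicting the lower bound in \eqref{eq:PE}.

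\subsection{Divergence Without the Upper Bound}

Let $A_p=1$, $a\in\{-3,3\}$, $r=0$, $x_p(0)=1$, $\lambda=\alpha=1$, and $\Gamma=\gamma I$. Give initial weight $5/12$ to each corner with $a=-3$ and $1/12$ to each of the others, so that $\hat\Theta(0)=[-2\;\;1]$ and $\hat K(0)=1$. Choose a closed ball of radius $\delta>0$ about $\hat{\bar w}(0)$ that lies in the interior of $\Pi$ and on which $\hat K\ge0$.

While $\hat{\bar w}$ stays in this ball, the projection is inactive and the closed loop is a smooth system with no finite escape time. Moreover, $x_p\ge e^t$, so $\phi_1\ge\sinh t$ and $m_s\ge\cosh t$. We also have $\|E\|\le c/m_s$ and, by \eqref{eq:static}, $|d|\le cm_s$. Therefore
\[
\|\dot{\hat{\bar w}}\|\le\frac{\gamma\|E\|\,|d|}{m_s^2}\le\frac{c_0\gamma}{\cosh^2t},
\]
with $c_0$ independent of $\gamma$. The right side has integral $c_0\gamma$ over $[0,\infty)$. If $\gamma<\delta/c_0$, the weights never reach the boundary of the ball, and $x_p(t)\ge e^t$ for all $t\ge0$.

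\section{Conclusions}
\label{sec:conclusions}

We have proved the MMRAC theorem of~\cite{lfn} from a growth bound, one gradient estimate, and the identity \eqref{eq:key}. Under the matching, rank, and image conditions of that paper, boundedness and tracking follow from the upper excitation bound alone, and that bound cannot be omitted in general. Adding the lower bound gives convergence of the estimated system matrices and extends the tracking result to reference models with a rank-deficient input matrix.

\begin{thebibliography}{10}

\bibitem{kuipers}
M.~Kuipers and P.~Ioannou, ``Multiple model adaptive control with mixing,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~8, pp.~1822--1836, 2010.

\bibitem{han}
Z.~Han and K.~S. Narendra, ``New concepts in adaptive control using multiple models,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~1, pp.~78--89, 2012.

\bibitem{lfn}
A.~Lovi, B.~Fidan, and C.~Nielsen, ``Multiple model reference adaptive control with blending for non-square multivariable systems,'' arXiv:2403.18119, 2024. Section and theorem numbers refer to this version.

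\bibitem{thesis}
A.~L\"ovi, ``Multiple model adaptive control with blending in state space,'' Ph.D. dissertation, University of Waterloo, 2025.

\bibitem{morse}
A.~S. Morse, ``Towards a unified theory of parameter adaptive control: Tunability,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~9, pp.~1002--1012, 1990.

\bibitem{hespanha}
J.~P. Hespanha and A.~S. Morse, ``Certainty equivalence implies detectability,'' \emph{Syst. Control Lett.}, vol.~36, pp.~1--13, 1999.

\bibitem{tao}
G.~Tao, ``Discrete-time adaptive state tracking control schemes using gradient algorithms,'' arXiv:2308.02484, 2023.

\bibitem{ioannoufidan}
P.~Ioannou and B.~Fidan, \emph{Adaptive Control Tutorial}. Philadelphia, PA: SIAM, 2006.

\bibitem{ioannousun}
P.~A. Ioannou and J.~Sun, \emph{Robust Adaptive Control}. Upper Saddle River, NJ: Prentice Hall, 1996.

\bibitem{taobarbalat}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

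\end{thebibliography}

\end{document}
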